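# Condensation and Rank Collapse for the Exact Gradient Flow of a Transformer: Sharp Rates and Three Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Luo describe the training of a one-layer transformer from initialization scale $\varepsilon$ in two stages: the value matrix condenses, and then the key and query matrices collapse in rank. Their theorems concern two approximate systems and rest on assumptions about the trajectory. We prove both stages for the exact gradient flow, for almost every initialization, with no assumption on the trajectory. In the first stage the condensation error has order exactly $\varepsilon/\|W_V\|+\|W_V\|^3$, so its minimum has order $\varepsilon^{3/4}$. In the second stage the condensation direction turns, and the normalized key and query matrices converge to rank one with explicit exponents. The second stage is proved for almost every dataset when the activation is dropped, as it is by Chen and Luo in that stage. It is also proved with tanh retained, under a dominance condition on the data. Depending on the data and the activation, this stage lasts $\Theta(\log\frac1\varepsilon)$, $\exp\Theta(\log^{3/2}\frac1\varepsilon)$ or $\exp(\varepsilon^{-\Theta(1)})$. We compute the leading constant in each case.

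## 1 Introduction

Transformers trained from small weights learn their components at different times. Chen and Luo [1] give a two-stage account of this for a one-layer model. Their Theorem 2 proves condensation for a cubic truncation of the loss, provided the solution satisfies a family of sign conditions (their Assumption 1). They then drop the activation and assume that the outer parameters become quasi-stationary while the key and query matrices are still small (their Assumption 2). Their Theorem 3 proves rank collapse for the resulting constant-coefficient system. The rank is one if the coefficient matrix has a simple top singular value.

This leaves a question open: does the actual gradient flow go through these two stages, and at what rates? The second stage lasts an unbounded time as $\varepsilon\to0$, so continuous dependence on initial data cannot settle it. Moreover, on separable data the outer parameters never settle.

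Our contributions are as follows.

1. **Sharp condensation.** For the exact softmax–tanh model and almost every dataset, we give matching upper and lower bounds for the condensation error throughout the first stage (Theorem 1).
2. **Change of direction.** The columns of the value matrix remain parallel in the second stage. Their common direction turns to the risk minimizer or the max-margin classifier of the averaged tokens (Theorem 2).
3. **Key-query collapse.** Both normalized matrices converge to rank one. We identify the governing matrix from the data, prove that its nonzero singular values are generically simple, and find the exponent of every growing singular value (Theorem 3).
4. **Three time scales.** The quasi-stationary picture of [1] is correct for non-separable data with the identity activation. In the separable regimes the coefficients cannot be frozen, and the second stage takes superpolynomial or stretched-exponential time in $1/\varepsilon$ (Theorem 3).

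## 2 Related Works

**Training dynamics of transformers.** The closest work is [1], whose first stage builds on [2]. Chen, Lin, Xu and Luo [3] study Markov data by linearizing at successive critical points, and obtain rank-one growth of the key and query matrices near a finite saddle. Vashisht and Ramaswamy [4] treat orthogonal tokens with a merged key-query matrix. They find that its scale grows like the square of the value scale before saturation. Our relation between $\log\|W_Q\|$ and $\|W_V\|_{\mathrm F}^2$ is a counterpart for factorized matrices and general data. Boix-Adserà et al. [5] prove gradual rank increase for diagonal attention weights.

**Small initialization and implicit bias.** Kumar and Haupt prove early directional convergence for homogeneous networks [6] and follow them along a limiting path up to the first saddle [7]. The idea of a limiting escape path appears earlier in [8, 9], and we use it in Proposition 2. Our model is not homogeneous, and we must follow it for times that diverge as $\varepsilon\to0$. We also borrow balancedness and the end-to-end equation of linear networks [10, 11], and margin and duality arguments from [12–14]. Invariant cones and exterior powers are classical tools for asymptotically constant linear systems; see [15] for background.

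## 3 Preliminaries

### 3.1 Basic Notations

The sample size $n$, sequence length $s$ and dimension $d$ are fixed and at least $2$. Vectors are columns, $|x|$ is the Euclidean norm, and $\hat x=x/|x|$. For a matrix $A$, we write $A^k$ for its $k$-th column, $\|A\|$ for its operator norm and $\mathrm{sv}_j(A)$ for its $j$-th largest singular value. Set
$$\Lambda=\log\frac1\varepsilon,\qquad \mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the data and the normalized initialization. They never depend on $\varepsilon$ or on time.

### 3.2 Classification Task

Sample $i$ has a label $y_i\in\{\pm1\}$ and tokens $X_{i1},\dots,X_{is}\in\mathbb R^d$, which form the rows of $X_i$. Let $\bar X_i$ be their mean, and put
$$z_i=y_i\bar X_i,\qquad \Sigma_i=\frac1s\sum_j(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^\top .$$
Write $\frac1n\sum_iz_i=\nu v$ with $\nu\ge 0$ and $|v|=1$. Thus $v$ is the condensation direction of [1]. Put
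$$P=I-vv^\top,\qquad v_\perp=\frac1n\sum_i(v\cdot z_i)Pz_i .$$

The data are **non-separable** if $0$ is interior to $\operatorname{conv}\{z_i\}$. Then $\mathcal R(\beta)=\frac1n\sum_ie^{-\beta\cdot z_i}$ has a unique minimizer $\beta_*$, which is nonzero if $\nu>0$. We set
$$u=\hat\beta_*,\qquad \omega_i=\tfrac1n|\beta_*|e^{-\beta_*\cdot z_i}.$$

The data are **separable** if $0\notin\operatorname{conv}\{z_i\}$. Write the point of least norm in this hull as $\gamma u=\sum_i\alpha_iz_i$, with $\gamma>0$, $|u|=1$ and $\alpha$ a probability vector. Then $u$ is the max-margin direction and $\min_iu\cdot z_i=\gamma$. We set
$$\mathcal S=\{i:u\cdot z_i=\gamma\},\qquad \omega_i=\frac{\alpha_i}{2\gamma}.$$

In both cases define
$$F_*=\frac1{\sqrt d}\sum_i\omega_iy_i\,X_{is}(\Sigma_iu)^\top. \tag{1}$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be its singular values, $m$ its rank, and $(q_*,k_*)$ a top pair of left and right singular vectors.

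**Proposition 1 (Generic data).** *For any labels and Lebesgue-almost every choice of tokens:*

1. *$\nu>0$, $v_\perp\ne0$, and the data are separable or non-separable.*
2. *In the separable case, $(z_i)_{i\in\mathcal S}$ is linearly independent and $\alpha_i>0$ exactly for $i\in\mathcal S$.*
3. *$\lambda_1>\dots>\lambda_m>0$, with $m=d$ in the non-separable case and $m=|\mathcal S|$ in the separable case.*

The proof is in Appendix A.1. From now on the data have these properties.

### 3.3 Condensation and Rank Collapse

For a unit vector $e$, the **condensation error** of a matrix $V$ is
$$\vartheta_e(V)=\max_k\sin\angle(V^k,e).$$
Columnwise condensation to $e$, in the sense of [1], means $\vartheta_e\to0$. A matrix $Q$ undergoes **rank-one collapse** if $Q/\|Q\|_{\mathrm F}$ converges to a matrix of rank one.

## 4 Theoretical Results

### 4.1 Problem Formulation

We abbreviate the parameters $W_V,W^{[1]},W_Q,W_K\in\mathbb R^{d\times d}$ and $W^{[2]}\in\mathbb R^d$ of [1] by $V,B,Q,K$ and $a$. The model and risk are
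$$f_\theta(X)=\sigma\Big(\operatorname{softmax}\big(XQK^\top X^\top/\sqrt d\big)XVB\Big)a,\qquad \mathcal L(\theta)=\frac1n\sum_ie^{-y_if_\theta(X_i)_s},$$
with $\sigma\in\{\tanh,\mathrm{id}\}$. We study $\dot\theta=-\nabla\mathcal L$ with $\theta(0)=\varepsilon\bar\theta$, where $\bar\theta$ is standard Gaussian. The solution is global because $|\theta(t)-\theta(0)|^2\le t\mathcal L(\theta(0))$. All statements hold for almost every $\bar\theta$ and all sufficiently small $\varepsilon$.

Put $M=VB$, $Y=\binom{V}{B^\top}$ and $Z=\binom QK$. Define $\tilde z_i,\tilde\Sigma_i$ like $z_i,\Sigma_i$, with the attention weights of the last token in place of $1/s$. They are bounded and differ from $z_i,\Sigma_i$ by $O(\|Z\|^2)$. Let
$$\pi_{ik}=M^k\cdot\tilde z_i,\quad h_i=\sum_ka_k\sigma(\pi_{ik}),\quad \ell_i=\tfrac1ne^{-h_i},\quad \rho_{ik}=\ell_ia_k\sigma'(\pi_{ik}),$$
$$G^k=\sum_i\rho_{ik}\tilde z_i,\qquad g_i=\sum_k\rho_{ik}M^k,\qquad F=\frac1{\sqrt d}\sum_iy_iX_{is}(\tilde\Sigma_ig_i)^\top. \tag{2}$$
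Since $\sigma$ is odd, $\mathcal L=\sum_i\ell_i$. The chain rule gives the exact equations
$$\dot Y=\mathcal H(G)Y,\qquad \dot a_k=\sum_i\ell_i\sigma(\pi_{ik}),\qquad \dot Z=\mathcal H(F)Z. \tag{3}$$
In particular,
$$V^\top V-BB^\top=\text{const}=O(\varepsilon^2),\qquad \frac{d}{dt}\|V\|_{\mathrm F}^2=2\sum_ig_i\cdot\tilde z_i. \tag{4}$$

### 4.2 Blow Up Dynamics

Let $x=V^\top v$ and $E=x^\top Ba$. After dividing the parameters by $\varepsilon$ and passing to time $\varepsilon t$, the leading part of (3) is the effective system
$$\dot x=\nu Ba,\qquad \dot B=\nu xa^\top,\qquad \dot a=\nu B^\top x, \tag{5}$$
with $PV$ and $Z$ constant. We use one result of [1], its Theorem 1: *from Gaussian initial data, the solution of (5) almost surely has a finite maximal time $T^*$, and $E\to+\infty$ there.*

Fix a sufficiently small $r_0>0$, depending on the data and $\bar\theta$. Define the **escape time**, the **activation time** and the elapsed time by
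$$t_\varepsilon=\inf\{t:|a|=r_0\},\qquad \tau_\varepsilon=\inf\{t:\|Z\|_{\mathrm F}=1/\Lambda\},\qquad T=t-t_\varepsilon .$$

**Proposition 2 (Escape).** *For either activation:*

1. *$\varepsilon t_\varepsilon\to T^*$, $\|Z\|=O(\varepsilon)$ on $[0,t_\varepsilon]$, and $\mathrm{sv}_2(Y(t_\varepsilon))=O(\varepsilon)$.*
2. *$\theta(t_\varepsilon+T)$ converges, locally uniformly in $T\in\mathbb R$, to a solution with $V=wx_*^\top$, $B=x_*b^\top$ and $Z=0$. For $T\le0$ this solution satisfies*
$$(w,b,a)=|a|\,(v,a_*,a_*)+O(|a|^4).$$
*Here $x_*,a_*$ are fixed unit vectors with no zero entry.*
3. *$Z(t_\varepsilon+T)/\varepsilon\to\Phi(T)\bar Z$, where $\dot\Phi=\mathcal H(F)\Phi$ along the limiting solution and $\Phi(-\infty)=I$. Up to a time shift, the limiting solution and $\Phi$ do not depend on $\bar Z$ or $r_0$.*

The proof is in Appendix A.2.

### 4.3 Condensation Dynamics

**Theorem 1 (Sharp condensation).** *For either activation, uniformly for $0\le t\le t_\varepsilon$,*
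$$\vartheta_v(V(t))\asymp\frac{\varepsilon}{\|V(t)\|_{\mathrm F}}+\|V(t)\|_{\mathrm F}^3 .$$
*In particular, $\min_{t\le t_\varepsilon}\vartheta_v(V(t))\asymp\varepsilon^{3/4}$.*

Thus, in the first stage, all columns condense to $v$ exactly in the range $\varepsilon\ll\|V\|_{\mathrm F}\ll1$.

**Proof sketch.** The part of $V$ orthogonal to $v$ consists of its initial value, of size $\varepsilon$, and a drift of size $\|V\|^4$ that (5) does not see. Almost surely these cannot cancel. Full details are in Appendix A.3.

After the escape we consider three regimes.

- **(N)** $\sigma=\mathrm{id}$ and the data are non-separable.
- **(S)** $\sigma=\mathrm{id}$ and the data are separable.
- **(T)** $\sigma=\tanh$ and
$$|z_i|^2>\sum_{j\ne i}\max(0,-z_i\cdot z_j)\quad\text{for all }i. \tag{6}$$

Regimes (N) and (S) cover almost every dataset for the second-stage model of [1]. Condition (6) implies $v\cdot z_i>0$ for all $i$, and hence separability. It holds for nonzero $z_i$ with nonnegative inner products. For standard Gaussian tokens and arbitrary labels, it holds with probability tending to one when $d/(n^2\log n)\to\infty$.

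A quantity tends to zero **in the late limit** if, for each $\eta>0$, there are $T_0,\varepsilon_0$ such that its size is at most $\eta$ whenever $\varepsilon<\varepsilon_0$ and $t_\varepsilon+T_0\le t\le\tau_\varepsilon$.

**Theorem 2 (Change of direction).** *In each regime, $\tau_\varepsilon$ is finite and $\tau_\varepsilon-t_\varepsilon\to\infty$. On $[t_\varepsilon,\tau_\varepsilon]$, we have $\sin\angle(V^k,V^l)\le\varepsilon\Lambda^C$ for all $k,l$. In the late limit, $\vartheta_u(V)\to0$.*

The two directions can differ. If $z_1=(1,0)$ and $z_2=(0,2)$, then $v\propto(1,2)$ and $u\propto(2,1)$.

### 4.4 Key-Query Dynamics

The right clock for the key and query matrices is
$$\chi=T\quad\text{in (N)},\qquad \chi=\|V\|_{\mathrm F}^2\quad\text{in (S) and (T)}.$$

**Theorem 3 (Rank collapse and activation time).** *In each regime the following hold.*

1. *There is a unit vector $\zeta_*$, depending on $\bar\theta$, such that in the late limit*
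$$Q/\|Q\|_{\mathrm F}\to q_*\zeta_*^\top,\qquad K/\|K\|_{\mathrm F}\to k_*\zeta_*^\top .$$
2. *In the late limit, $\mathrm{sv}_j(Q)=\varepsilon e^{(\lambda_j+o(1))\chi}$ for $j\le m$, and $\mathrm{sv}_j(Q)\le\varepsilon e^{o(\chi)}$ for $j>m$. The same holds for $K$. In particular,*
$$\mathrm{sv}_j(Q(\tau_\varepsilon))=\varepsilon^{1-\lambda_j/\lambda_1+o(1)}\qquad(j\le m).$$
3. *As $\varepsilon\to0$,*
$$\begin{aligned}
\text{(N)}&\qquad \tau_\varepsilon-t_\varepsilon=(1+o(1))\,\Lambda/\lambda_1,\\
\text{(S)}&\qquad \tau_\varepsilon=\exp\big((\gamma+o(1))(\Lambda/\lambda_1)^{3/2}\big),\\
\text{(T)}&\qquad \tau_\varepsilon=\exp\big(\varepsilon^{-\gamma/(\lambda_1\sqrt d)+o(1)}\big).
\end{aligned}$$
4. *In regime (N), for every sufficiently small fixed $\delta>0$, the norm $\|Z\|_{\mathrm F}$ first reaches $\delta$ at time $t_\varepsilon+\Lambda/\lambda_1+O(1)$. At that time $\mathrm{sv}_j(Q)\asymp\mathrm{sv}_j(K)\asymp\varepsilon^{1-\lambda_j/\lambda_1}$ for all $j\le d$.*

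In regime (N), estimate (14) below derives the quasi-stationarity assumed in [1]. In regimes (S) and (T), $\|V\|_{\mathrm F}^2\sim\lambda_1^{-1}\log(\|Z\|/\varepsilon)$. The key and query matrices therefore grow only as the outer parameters keep growing. That growth is slower than any power of $T$, whereas frozen coefficients would make it exponential.

**Proof sketch.** *(1) Outer parameters.* The part of $Y$ transverse to its leading rank-one component grows by at most a power of $\Lambda$. The remaining component converges in direction to $u$.

*(2) Change of clock.* In the separable regimes, the normalized sample weights converge to the dual variables $\alpha_i$. In all regimes we obtain $F/\dot\chi\to F_*$.

*(3) Linear growth.* An invariant-cone argument on exterior powers gives the singular values of $Q$ and $K$. Independence of $\bar Z$ from the outer parameters puts the solution in these cones almost surely. Full proofs of Theorems 2 and 3 are in Appendices A.4 and A.5.

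## 5 Discussion

### 5.1 Conclusion

Condensation followed by rank-one collapse is a property of the exact flow in all three regimes. The limiting direction $q_*k_*^\top$ of $QK^\top$ is determined by the data. On data satisfying (6), dropping tanh preserves this direction and the singular-value exponents, but changes the time scale drastically.

### 5.2 Limitations

For tanh, the second stage is proved only under (6). In the separable regimes we follow $Z$ from size $\varepsilon$ to size $1/\log(1/\varepsilon)$, and do not describe the later phase in which attention is far from uniform. Dimensions are fixed as $\varepsilon\to0$. As in [1], the task is binary.

## A Theory Details

We use the following standard facts. The eigenvalues of $\mathcal H(A)$ are $\pm\mathrm{sv}_j(A)$, and $\|\wedge^jA\|=\prod_{l\le j}\mathrm{sv}_l(A)$. If $\dot U=HU$ with $H$ symmetric, then $\wedge^jU$ solves a linear equation with a symmetric coefficient. Its eigenvalues are the sums of $j$ eigenvalues of $H$ with distinct indices. Hence, for $j\le d$,
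$$\dot U=\mathcal H(A)U\quad\Longrightarrow\quad \|\wedge^jU(t)\|\le\|\wedge^jU(t_0)\|\exp\int_{t_0}^t\sum_{l\le j}\mathrm{sv}_l(A). \tag{7}$$

### A.1 Proof for Proposition 1

**Part 1.** The conditions $\nu>0$ and $v_\perp\ne0$ say that $\sum_iz_i$ and $\sum_{i,j}(z_i\cdot z_j)z_i$ are linearly independent. This fails only on an algebraic set. That set is proper: take $z_1,z_2$ orthogonal of lengths $1,2$, and the other $z_i$ zero.

If $0$ is on the boundary of the convex hull, Carathéodory's theorem in a supporting hyperplane gives a linear dependence among at most $d$ of the $z_i$. This is a null event.

**Part 2** (compare [12]). Write $\gamma u$ as a convex combination with minimal support $\mathcal S_0\subseteq\mathcal S$. Its vectors are affinely independent and lie in the hyperplane $u\cdot z=\gamma>0$, so they are linearly independent. The vector $u/\gamma$ is the least-norm solution of $\beta\cdot z_i=1$, $i\in\mathcal S_0$. For each fixed $\mathcal S_0$, the event that another $z_j$ has inner product $1$ with this solution is null. Thus $\mathcal S=\mathcal S_0$ almost everywhere.

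**Part 3.** Fix the means $\bar X_i$, which fixes $u$ and $\omega$. Then $F_*$ is a polynomial in the centered tokens. Its rank is at most $m_0=\min(d,\#\{i:\omega_i\ne0\})$.

Choose $m_0$ indices with $\omega_i\ne0$, and orthonormal vectors $f_i$ with $f_i\cdot u\ne0$. For these indices set
$$X_{is}-\bar X_i=-(X_{i1}-\bar X_i)=t\,\xi_if_i,$$
and set all other centered tokens to zero. As $t\to\infty$,
$$t^{-3}F_*\to\frac2{s\sqrt d}\sum_i\omega_iy_i\xi_i^3(f_i\cdot u)f_if_i^\top .$$
For suitable scalars $\xi_i$, the limit has $m_0$ distinct nonzero singular values. So the discriminant and the constant term of $\det(\lambda I-F_*^\top F_*)/\lambda^{d-m_0}$ are nonzero polynomials in the centered tokens. Fubini's theorem finishes the proof. ∎

### A.2 Theory Details for Blow Up Dynamics

Write $r=|a|$ and $\Delta=\|BB^\top-xx^\top\|+\|B^\top B-aa^\top\|$.

**Lemma 1.** *If $E>0$ and $\Delta/r^2$ is sufficiently small, then*
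$$|x|=r+O(\Delta/r),\quad E=r^3+O(\Delta r),\quad Ba=rx+O(\Delta),\quad B^\top x=ra+O(\Delta).$$

*Proof.* Taking traces gives the first estimate. Also $\|B\|=O(r)$ and $|Ba|=r^2+O(\Delta)$. Expanding $BB^\top B$ in two ways gives $xx^\top B=Baa^\top+O(\Delta r)$. Multiplying by $a$ on the right, or by $x^\top$ on the left, yields
$$Ex=r^2Ba+O(\Delta r^2),\qquad |x|^2B^\top x=Ea+O(\Delta r^2).$$
Taking norms in the first identity gives the estimate for $E$. Substituting it back gives the other two. ∎

**Lemma 2.** *Almost surely, the solution of (5) satisfies $r\to\infty$, $\hat x\to x_*$ and $\hat a\to a_*$ at $T^*$, where $x_*,a_*$ have no zero entry.*

*Proof.* Both matrices in $\Delta$ are conserved by (5), so $E\to\infty$ forces $r\to\infty$. Lemma 1 gives $\dot x=\nu rx+O(1)$ and $\dot a=\nu ra+O(1)$. Thus $\hat x$ and $\hat a$ have bounded derivatives near the finite time $T^*$, and they converge.

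The system and the initial law are invariant under $(x,B,a)\mapsto(O_1x,O_1BO_2^\top,O_2a)$ for orthogonal $O_1,O_2$. So each limit is uniformly distributed on the sphere. ∎

#### Proof for Proposition 2

The constants in estimates (8)–(11) below do not depend on $r_0$ or on the large parameter $N$.

**Step 1: the effective phase.** When $\|Y\|=O(r)$, $r\le1$ and $\|Z\|=O(\varepsilon)$, Taylor expansion of (2) and (3) gives
$$G=\nu va^\top+O(r^4+\varepsilon^2r),\qquad \dot a=\nu B^\top x+O(r^5+\varepsilon^2r^2),\qquad F=O(r^3). \tag{8}$$
The derivative of $B^\top B-aa^\top$ is twice the symmetric part of the matrix with entries
$$\sum_i\ell_ia_k\big(\pi_{ij}\sigma'(\pi_{ik})-\sigma(\pi_{ij})\big)=O(r^7). \tag{9}$$

The same expansion shows that $\theta(\cdot/\varepsilon)/\varepsilon$ converges to the effective solution on compact subsets of $[0,T^*)$. Let $\varepsilon t_N$ be the last time at which the effective solution has $|a|=N$. At time $t_N$ the exact flow has $r=(N+o(1))\varepsilon$ and $E>0$. By the conservation laws of (5), it also has $\Delta\le C_0\varepsilon^2$ and $\|PV\|,\|Z\|\le C_0\varepsilon$, with $C_0$ independent of $N$.

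**Step 2: from $t_N$ to $t_\varepsilon$.** Continue as long as $\varepsilon\le r\le r_0$, $E>0$, $\Delta\le c_0r^2$ and $\|Z\|\le2C_0\varepsilon$, where $c_0$ is small. Then $\|Y\|=O(r)$ by (4). Lemma 1 and (8) give $\dot r\ge\nu r^2/2$.

Integrate (8) and (9) with $dt\le C\,dr/r^2$, and use $BB^\top-xx^\top=(BB^\top-V^\top V)+V^\top PV$. We obtain
$$\|PV\|\le C(\varepsilon+r^4),\qquad \Delta\le C(\varepsilon^2+r^6),\qquad \int_{t_N}^t\|F\|\le Cr^2. \tag{10}$$
For large $N$ and small $r_0$, these bounds and Lemma 1 strictly improve the conditions on $E$, $\Delta$ and $Z$. So they hold until $r=r_0$. Also $t_\varepsilon-t_N\le C/(N\varepsilon)$. Since $N$ can be arbitrarily large, $\varepsilon t_\varepsilon\to T^*$.

Now $\dot x=\nu rx+O(\varepsilon^2+r^5)$, and likewise for $a$. The derivatives of $\hat x$ and $\hat a$ with respect to $r$ are therefore $O(\varepsilon^2/r^3+r^2)$. Hence
$$\dot r=\nu r^2\big(1+O(\varepsilon^2/r^2+r^3)\big),\qquad |\hat x-x_*|+|\hat a-a_*|\le\eta_N+o(1)+Cr^3, \tag{11}$$
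where $\eta_N\to0$ as $N\to\infty$.

By (8) and (11),
$$\int_{t_N}^{t_\varepsilon}\big(\mathrm{sv}_1(G)+\mathrm{sv}_2(G)\big)\,dt\le\log\frac{r_0}{r(t_N)}+C.$$
For fixed $N$, (7) gives $\|\wedge^2Y(t_\varepsilon)\|=O(\varepsilon)$. Since $\mathrm{sv}_1(Y(t_\varepsilon))\asymp r_0$, part 1 follows.

**Step 3: the limiting solution.** Take a subsequential limit of $\theta(t_\varepsilon)$ and the solution through it at $T=0$. By continuous dependence and Step 2, it exists for all $T\le0$. It satisfies (10) and (11) with $\varepsilon=\eta_N=0$, and $r\asymp1/|T|$ as $T\to-\infty$.

It has $Z=0$ and $\operatorname{rank}Y=1$. The kernel of $Y$ is constant by (3), and $\hat x\to x_*$ as $T\to-\infty$. Thus $V=wx_*^\top$ and $B=x_*b^\top$. Lemma 1, (10) and (11) give $(w,b,a)=r(v,a_*,a_*)+O(r^4)$.

It remains to prove uniqueness. We have $\frac d{dT}r^{-1}=-\nu+O(|T|^{-3})$. So, after a time shift,
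$$(w,b,a)=\frac{(v,a_*,a_*)}{\nu|T|}+O(|T|^{-4}).$$
These variables follow the gradient flow of the restricted loss. That loss equals $1-\nu(v\cdot w)(b\cdot a)$ plus an analytic remainder of order six. At $r(v,a_*,a_*)$, the Hessian of $(v\cdot w)(b\cdot a)$ is at most $2rI$.

The difference $D$ of two such solutions therefore satisfies $\frac{d}{dT}|D|\le3|D|/|T|$ for very negative $T$. Hence
$$|D(T)|\le(|T'|/|T|)^3|D(T')|\to0\qquad(T'\to-\infty).$$
The solutions agree up to a shift, and the condition that $r$ first reaches $r_0$ at $T=0$ fixes the shift. This proves part 2.

**Step 4: the key and query matrices.** By Step 1 and (10), for $T<0$,
$$\limsup_{\varepsilon\to0}\int_0^{t_\varepsilon+T}\|F\|\le C/T^2.$$
Combining this with part 2 and letting $T\to-\infty$ proves part 3. ∎

### A.3 Proof for Theorem 1

On $[0,t_N]$ we have $PV=\varepsilon(P\bar V+o(1))$ and $\|V\|_{\mathrm F}\asymp\varepsilon$. Since $\vartheta_v\ge\|PV\|_{\mathrm F}/\|V\|_{\mathrm F}$, both sides of the claimed estimate have order one.

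On $[t_N,t_\varepsilon]$, Lemma 1 and (10) give $VBa=r^3v+O(\varepsilon r^2+r^6)$. Thus $h_i=r^3v\cdot z_i+O(\varepsilon r^2+r^6)$. Use $n\ell_i=1-h_i+O(r^6)$, $\sigma'(\pi_{ik})=1+O(r^4)$ and $P\sum_iz_i=0$ to obtain
$$PG=-r^3v_\perp a^\top+O(r^5+\varepsilon r^3+\varepsilon^2r).$$
Since $\dot V=GB^\top$, Lemma 1 and (11) give
$$\frac{d}{dr}PV=-\frac{r^3}{\nu}v_\perp\hat x^\top+O(r^4+\varepsilon r^2+\varepsilon^2).$$
Integrating,
$$PV=\varepsilon P\bar V-\frac{r^4}{4\nu}v_\perp x_*^\top+O\big((\eta_N+r_0+o(1))(\varepsilon+r^4)\big),$$
with a constant independent of $N$ and $r_0$.

The matrix $P\bar V$ is Gaussian in a space of dimension $d(d-1)\ge2$. It is independent of $x_*$, which depends only on $(\bar V^\top v,\bar B,\bar a)$. So $P\bar V$ and $v_\perp x_*^\top$ are almost surely linearly independent. For large $N$ and small $r_0$ it follows that $\|PV\|_{\mathrm F}\asymp\varepsilon+r^4$.

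Finally, (11) and Lemma 2 give $Cr\ge|V^k|\ge|x_k|\ge cr$ for every $k$. Hence $\vartheta_v\asymp(\varepsilon+r^4)/r$ and $\|V\|_{\mathrm F}\asymp r$. The norm passes continuously through $\varepsilon^{1/4}$, which gives the minimum. ∎

### A.4 Theory Details for the Second Condensation

Let $\tau'$ be the first time at which $\|Z\|_{\mathrm F}=1/\Lambda$ or $\chi=2\Lambda/\lambda_1$, with $\tau'=\infty$ if neither occurs. Proposition 2 gives $\tau'-t_\varepsilon\to\infty$. Until we show that $\tau'=\tau_\varepsilon$, late limits and $o(1)$ refer to $[t_\varepsilon,\tau']$. We often use that the parameters at any fixed $T$ stay bounded as $\varepsilon\to0$.

**Proposition 3.** *In each regime, and for every $\bar Z$, the following hold on $[t_\varepsilon,\tau']$.*

1. *$\int\|G\|\,dt\le C\log\Lambda$.*
2. *$\chi$ is bounded below by a function of $T$, independent of $\varepsilon$, that tends to infinity.*
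3. *In the late limit, $\vartheta_u(V)\to0$, $\dot\chi$ is eventually positive, and $F/\dot\chi\to F_*$.*
4. *$\log T=(\gamma+o(1))\chi^{3/2}$ in (S), and $\log\log T=(\gamma/\sqrt d+o(1))\chi$ in (T).*

We first record a consequence of part 1. Let $x_\varepsilon\to x_*$ be the top right singular vector of $Y(t_\varepsilon)$, and put $Y_\perp=Y(I-x_\varepsilon x_\varepsilon^\top)$. By (3) and Proposition 2,
$$\|Y_\perp(t)\|\le C\varepsilon\exp\int_{t_\varepsilon}^t\|G\|. \tag{12}$$
So part 1 gives $V=(Vx_\varepsilon)x_\varepsilon^\top+O(\varepsilon\Lambda^C)$. The entries of $x_\varepsilon$ stay away from zero, and we will see that $\|V\|\ge c$. Hence every column of $V$ is parallel to $Vx_\varepsilon$ up to an angle $\varepsilon\Lambda^C$.

Both separable regimes use the next lemma.

**Lemma 3 (Convergence of the sample weights).** *Let the data be separable. Suppose $R>0$, $p$ is a probability vector, and in the late limit*
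$$|w|\to\infty,\qquad \dot w=R\Big(\sum_ip_iz_i+o(1)\Big),\qquad p_i=\frac{e^{-\kappa w\cdot z_i}}{\sum_je^{-\kappa w\cdot z_j}}+o(1),$$
*where $\kappa=\kappa_0|w|^l$ with fixed $\kappa_0,l>0$. Suppose also that $w$ and $\varsigma=\int_{t_\varepsilon}^tR$ are bounded on bounded $T$-intervals, uniformly in $\varepsilon$. Then $|w|\sim\gamma\varsigma$, $\hat w\to u$ and $p\to\alpha$.*

*Proof.* Primes denote $d/d\varsigma$. Since $w'$ is eventually bounded, $\varsigma\to\infty$. We have $(w\cdot u)'\ge\gamma-o(1)$ and
$$|w|'\le\min_i\hat w\cdot z_i+\frac n{\kappa|w|}+o(1)\le\gamma+o(1).$$
Integrating from a large fixed $T$ gives $|w|\sim\gamma\varsigma$ and $\hat w\to u$. Hence $p_i\to0$ for $i\notin\mathcal S$.

Let $\Pi$ be the orthogonal projection onto $\mathcal E=\operatorname{span}\{z_i-z_j:i,j\in\mathcal S\}$, so that $\Pi u=0$. On $\mathcal E$ define the convex function
$$\Psi(\xi)=\log\sum_{i\in\mathcal S}e^{-\xi\cdot z_i}.$$
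It is coercive. Indeed, $\sum_i\alpha_i\xi\cdot z_i=0$ with $\alpha_i>0$ on $\mathcal S$, so some $\xi\cdot z_i$ is negative unless $\xi=0$.

At a minimizer, the softmax weights $p^*$ satisfy $\Pi\sum_i(p_i^*-\alpha_i)z_i=0$. This sum lies in $\mathcal E$, so it vanishes. Linear independence gives $p^*=\alpha$.

Now take $\xi=\kappa\Pi w$. Its softmax weights on $\mathcal S$ are $p_i+o(1)$, and
$$\xi'=\kappa\big(\Pi w'+l|w|'\,\Pi\hat w\big)=\kappa\big(-\nabla\Psi(\xi)+o(1)\big).$$
Since $\nabla\Psi$ is bounded, $\Psi(\xi)'=\kappa(-|\nabla\Psi|^2+o(1))$. For each $\eta>0$, convexity and coercivity bound $|\nabla\Psi|$ below on $\{\Psi\ge\min\Psi+\eta\}$. Starting from a large fixed $T$, $\xi$ therefore enters $\{\Psi\le\min\Psi+\eta\}$ within bounded $\varsigma$-time and stays there. Thus $p\to\alpha$. ∎

#### Proof for Proposition 3: the identity activation

Put $\beta=VBa$ and $z_\ell=\sum_i\ell_i\tilde z_i$. Then $G=z_\ell a^\top$, $g_i=\ell_i\beta$, and
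$$\dot\beta=\big(|Ba|^2I+r^2VV^\top+MM^\top\big)z_\ell .$$
By (9), $B^\top B-aa^\top$ is constant and $O(\varepsilon^2)$. The loss is at most $\mathcal L(\theta(t_\varepsilon))\le1-c$, so $|\beta|\ge c$. With (4), this gives $r\ge c$ and $\|V\|_{\mathrm F}^2=r^2+O(\varepsilon^2)$.

The two conservation laws give $M^\top M=r^2aa^\top+O(\varepsilon^2r^2)$. Consequently
$$|\beta|^2=r^6+O(\varepsilon^2r^4),\qquad MM^\top=\beta\beta^\top/r^2+O(\varepsilon^2r^2).$$
Each eigenvalue of $VV^\top$ is within $O(\varepsilon^2)$ of $0$ or $r^2$. So
$$MM^\top=(VV^\top)^2+O(\varepsilon^2r^2)=r^2VV^\top+O(\varepsilon^2r^2).$$
Also $|Ba|^2=r^4+O(\varepsilon^2r^2)$. Therefore, for all $t\ge t_\varepsilon$,
$$\dot\beta=|\beta|^{4/3}\big(I+2\hat\beta\hat\beta^\top+O(\varepsilon^2)\big)z_\ell. \tag{13}$$

**Regime (N).** Suppose only that $\|Z\|_{\mathrm F}\le\delta$ up to time $t$, with $\delta$ small. Non-separability gives $\max_i(-\beta\cdot\tilde z_i)\ge c|\beta|$, so $\mathcal L\le1$ implies $|\beta|\le C$. On this bounded set $\mathcal R$ is strongly convex and $z_\ell=-\nabla\mathcal R(\beta)+O(\|Z\|^2)$.

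Let $D=(\mathcal R(\beta)-\mathcal R(\beta_*))^{1/2}$, so that $D\asymp|\beta-\beta_*|\asymp|\nabla\mathcal R(\beta)|$. Equation (13) yields $\frac d{dt}D^2\le-cD^2+CD\|Z\|^2$. With (1) and (2), we conclude that
$$|\beta-\beta_*|+\|G\|+\|F-F_*\|\le C\Big(e^{-cT}+\|Z(t)\|^2+\int_{t_\varepsilon}^te^{-c(t-t')}\|Z(t')\|^2dt'\Big). \tag{14}$$
On $[t_\varepsilon,\tau']$ the right side is $O(e^{-cT}+\Lambda^{-2})$, and $T=O(\Lambda)$. This proves parts 1 and 2, together with $F\to F_*$ and $\hat\beta\to u$.

**Regime (S).** Put $w=\beta/|\beta|^{2/3}$, $R=|w|^2\mathcal L$ and $p_i=\ell_i/\mathcal L$. Then $\chi=|w|^2+O(\varepsilon^2)$. Since $(I-\frac23\hat\beta\hat\beta^\top)(I+2\hat\beta\hat\beta^\top)=I$, equation (13) gives
$$\dot w=R\Big(\sum_ip_iz_i+O(\Lambda^{-2})\Big),\qquad h_i=|w|^2w\cdot z_i+O(\Lambda^{-1/2}),\qquad g_i=Rp_iw .$$
Let $\varsigma=\int_{t_\varepsilon}^tR$. From $u\cdot\dot w\ge\gamma R/2$, $|\dot w|\le CR$ and $|w|\ge c$ we get $|w|\asymp1+\varsigma$.

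Since $\|G\|\le CR/|w|$ and $|w|^2=O(\Lambda)$, part 1 follows. Since $\dot\varsigma\ge c\exp(-C(1+\varsigma)^3)$, part 2 follows. Lemma 3 applies with $\kappa=|w|^2$, and gives $\hat\beta\to u$ and
$$g_i=R|w|\big(\alpha_iu+o(1)\big). \tag{15}$$
By (4), $\dot\chi=2R|w|(\gamma+o(1))$. Then (2) gives $F/\dot\chi\to F_*$.

Finally, $\log(1/R)=(\gamma+o(1))|w|^3$, $|w|\sim\gamma\varsigma$ and $T=\int d\varsigma/R$. These give part 4.

In both regimes, (12) puts $\beta=VBa$ within $\varepsilon\Lambda^C$ of the line spanned by $Vx_\varepsilon$. Since $|\beta|\ge c$ and $\hat\beta\to u$, we obtain $\vartheta_u(V)\to0$. ∎

#### Proof for Proposition 3: the tanh activation

Changing the signs of $a_k$ and $B^k$ together is a symmetry of the flow. So we may assume that $a_*$ has positive entries. Put
$$w=Vx_\varepsilon,\quad b=B^\top x_\varepsilon,\quad \mu_i=w\cdot z_i,\quad \mu=\min_i\mu_i,\quad \psi_k=b_k\mu,\quad J_k=a_ke^{-2\psi_k}.$$
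Equations (3) and (4) give
$$\dot w=Gb,\qquad \dot b=G^\top w,\qquad |b|^2=|w|^2+O(\varepsilon^2),\qquad M=wb^\top+O(\|Y_\perp\|^2).$$

By Proposition 2 and $v\cdot z_i>0$, there is $c_1>0$ such that all $a_k,b_k,\mu_i$ exceed $2c_1$ at $t_\varepsilon$. Work on the maximal initial subinterval of $[t_\varepsilon,\tau']$ on which
$$a_k,b_k,\mu\ge c_1,\qquad \|Y_\perp\|\le\sqrt\varepsilon,\qquad J_k\le\sqrt\Lambda\quad\text{for all }k. \tag{16}$$

**Step 1: the smallest margin grows.** Since $|w|^2=O(\Lambda)$ and $\|Z\|\le1/\Lambda$, we have $\pi_{ik}=b_k\mu_i+O(1/\Lambda)$. Put $\phi(\xi)=\sum_ka_k\tanh(b_k\xi)$. We use $\sigma'(\xi)\asymp e^{-2\xi}$ for $\xi\ge0$, and $|(\log\sigma')'|\le2$. With (16), these give
$$h_i=\phi(\mu_i)+O(\Lambda^{-1/2}),\qquad \rho_{ik}=\big(1+O(\Lambda^{-1/2})\big)\tfrac1ne^{-\phi(\mu_i)}a_k\sigma'(b_k\mu_i). \tag{17}$$
The main terms of $\ell_i$ and $\rho_{ik}$ decrease in $\mu_i$. So an index $i_0$ with $\mu_{i_0}=\mu$ maximizes both, up to a factor $1+O(\Lambda^{-1/2})$. In particular, $\sum_i\rho_{ik}\asymp\mathcal LJ_k$.

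Define $R>0$ and a probability vector $p$ by $Rp_i=\sum_kb_k\rho_{ik}$. Then $\dot w=R\sum_ip_i\tilde z_i$. By (6),
$$\dot\mu_{i_0}\ge Rp_{i_0}\Big(|z_{i_0}|^2-\sum_{j\ne i_0}\max(0,-z_{i_0}\cdot z_j)-O(\Lambda^{-1/2})\Big)\ge cR .$$
Thus $\dot\mu\ge c|\dot w|$ almost everywhere, and $\mu\asymp|w|$. It follows that $w\cdot\tilde z_i\asymp|w|$ for every $i$, and
$$\dot a_k\asymp\mathcal L,\qquad \dot b_k\asymp|w|\,\mathcal LJ_k,\qquad \dot\mu\asymp\mathcal L\sum_kb_kJ_k. \tag{18}$$

**Step 2: closing the bounds.** By (18), $a_k$, $b_k$ and $\mu$ increase. Moreover,
$$\|G\|\le C\mathcal L\sum_kJ_k\le C\frac d{dt}\log\sum_kb_k .$$
So $\int\|G\|\le C\log\Lambda$, and (12) gives $\|Y_\perp\|\le\varepsilon\Lambda^C$.

Use the clock $S=1+\int_{t_\varepsilon}^t\mathcal L$, with primes for $d/dS$. Then $a_k\asymp S$ and $\psi_k'\ge\mu b_k'\ge cSe^{-2\psi_k}$. Integration gives
$$e^{2\psi_k}\ge cS^2,\qquad J_k\le C/S. \tag{19}$$
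All bounds in (16) have been strictly improved, so they hold on the whole interval. This proves part 1.

Since $h_i\asymp S$, we have $\log(1/\mathcal L)\asymp S$. From $T=\int dS/\mathcal L$ we obtain
$$\log T\asymp S\quad\text{for large }T. \tag{20}$$
As $\chi\ge|w|^2\ge c\psi_k$, estimates (19) and (20) prove part 2.

**Step 3: the neurons equalize.** Let $b_{\min}=\min_kb_k$ and $\psi=\mu b_{\min}$, so that $\psi\ge c|w|$. By (18), $0\le\psi'\le C\psi^2Se^{-2\psi}$ almost everywhere. Hence $(e^{2\psi}/\psi^2)'\le CS$, and $e^{2\psi}\le C\psi^2S^2$. Together with (19), this gives
$$\psi\sim\log S,\qquad |w|\le C\log(2S). \tag{21}$$

Fix $\eta\in(0,1)$. Whenever $b_k\ge(1+\eta)b_{\min}$, estimates (18), (19) and (21) give $b_k'\le CS^{-1-2\eta}\log(2S)$. This bound is integrable and $b_{\min}$ increases. Therefore $b_k\le(1+\eta)b_{\min}+C_\eta$ at all times. Since $|b|\sim|w|\to\infty$, we conclude that
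$$b_k\sim|w|/\sqrt d\quad\text{for every }k. \tag{22}$$

**Step 4: the sample weights.** We have $0\le\sum_ka_k-\phi(\mu_i)\le2\sum_kJ_k=o(1)$, so $\ell_i/\ell_j\to1$. Also $\sigma'(b_k\mu_i)=(4+o(1))e^{-2b_k\mu_i}$.

By (17), $p_i/p_{i_0}$ is thus $1+o(1)$ times a weighted average over $k$ of $e^{-2b_k(\mu_i-\mu)}$. Set $\kappa=2|w|/\sqrt d$. Since $\sup_{\xi\ge0}|e^{-(1+\eta)\xi}-e^{-\xi}|\to0$ as $\eta\to0$, (22) gives
$$p_i/p_{i_0}=e^{-\kappa(\mu_i-\mu)}+o(1).$$
Lemma 3 now yields $\hat w\to u$ and $p\to\alpha$. In particular $\vartheta_u(V)\to0$.

Since $g_i=Rp_i(w+O(\varepsilon))$, formula (15) holds again, and part 3 follows from (2) and (4). Finally, $\mu\sim\gamma|w|$ and $\chi\sim|w|^2$. By (20)–(22),
$$\log\log T\sim\log S\sim\psi\sim\gamma\chi/\sqrt d .$$
This is part 4. ∎

### A.5 Theory Details for Key-Query Dynamics

**Lemma 4.** *Consider $dZ/d\chi=\mathcal H(\tilde F(\chi))Z$ with $\tilde F$ continuous, and put $\eta(\chi)=\|\tilde F(\chi)-F_*\|$. There are $\eta_0>0$ and an open set $\mathcal U\subset\mathbb R^{2d\times d}$, depending only on $F_*$, with the following properties.*

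*(a) If $\eta(\chi)\to0$ as $\chi\to\infty$, then almost every solution lies in $\mathcal U$ for all large $\chi$.*

*(b) Suppose $Z(0)\in\mathcal U$ and $\eta\le\eta_0$ on $[0,\chi]$. Then*
$$\big|\log\mathrm{sv}_j(Q)-\lambda_j\chi\big|\le C+C\int_0^\chi\eta\qquad(j\le m). \tag{23}$$
*For $j>m$ the upper bound on $\log\mathrm{sv}_j(Q)$ still holds. The same estimates hold for $K$. Moreover,*
$$Z=\varphi\Big[\frac1{\sqrt2}\binom{q_*}{k_*}\zeta^\top+O\Big(e^{-c\chi}+\int_0^\chi e^{-c(\chi-\chi')}\eta(\chi')\,d\chi'\Big)\Big], \tag{24}$$
*where $\varphi>0$ and $\zeta$ are continuous functions of $Z\in\mathcal U$ with*
$$\varphi\asymp\|Z\|,\qquad \varphi'\ge\lambda_1\varphi/2,\qquad 1\le|\zeta|\le C,\qquad |\zeta'|\le Ce^{-c\chi}.$$
*The constants are uniform for $Z(0)$ in a compact subset of $\mathcal U$.*

*Proof.* **Invariant cones.** Fix $j\le m$. On $\wedge^j\mathbb R^{2d}$, the operator induced by $\mathcal H(F_*)$ has the simple top eigenvalue $L_j=\lambda_1+\dots+\lambda_j$. Let $\Xi_j$ be its unit eigenvector, with $\Xi_1=(q_*,k_*)/\sqrt2$.

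Split a solution $\Omega$ of the induced equation into $\Omega^\parallel$ along $\Xi_j$ and $\Omega^\perp$. With $\varkappa=|\Omega^\perp|/|\Omega^\parallel|$, the spectral gap gives
$$\varkappa'\le-c\varkappa+C\eta(1+\varkappa)^2,\qquad \big|(\log|\Omega^\parallel|)'-L_j\big|\le C\eta(1+\varkappa). \tag{25}$$
For small $\eta_0$, the cone $\mathcal C_j=\{\varkappa<2^{-d}\}$ is forward invariant while $\eta\le\eta_0$. Outside the cone, $(\log|\Omega|)'\le L_j-c$. Let $\mathcal U$ be the set of $Z$ such that $Z^1\wedge\dots\wedge Z^j\in\mathcal C_j$ for every $j\le m$.

**Part (a).** The solutions with $\limsup\chi^{-1}\log|\Omega|<L_j$ form a linear subspace. It is proper, because a solution started in $\mathcal C_j$ at a late time has exponent $L_j$ by (25). Every solution outside this subspace visits $\mathcal C_j$ at arbitrarily late times, and so eventually stays there.

Decomposable vectors span $\wedge^j\mathbb R^{2d}$. Hence the initial matrices for which $Z^1\wedge\dots\wedge Z^j$ lies in the exceptional subspace form a proper algebraic set, which is null.

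**Part (b).** By (7), $\log\|\wedge^jZ\|\le(\lambda_1+\dots+\lambda_j)\chi+C+C\int\eta$ for all $j\le d$.

For $j\le m$, projection to the $Q$-block maps $\Xi_j$ to a vector of norm $2^{-j/2}$. Taking $\Omega=Z^1\wedge\dots\wedge Z^j$, we get
$$\|\wedge^jZ\|\ge\|\wedge^jQ\|\ge(2^{-j/2}-2^{-d})|\Omega^\parallel|.$$
So (25) gives the matching lower bound. Dividing consecutive exterior norms proves (23), and also the upper bound for $j=m+1$. That bound extends to all larger $j$ by monotonicity. The argument for $K$ is the same.

Set $\varphi=|\Xi_1\cdot Z^1|$ and $\zeta=Z^\top\Xi_1/\varphi$, so that $\zeta_1=\pm1$ is constant. For small $\eta_0$, (7) and (25) give $\varphi'\ge\lambda_1\varphi/2$ and $\|\wedge^2Z\|\le C\varphi^2e^{-c\chi}$. The quotient rule gives
$$|\zeta_l'|\le C|Z^1\wedge Z^l|/\varphi^2\le Ce^{-c\chi}.$$
Contracting $Z^1\wedge Z^l$ with $\Xi_1$ gives
$$|Z^l-\zeta_1\zeta_lZ^1|\le|Z^1\wedge Z^l|/\varphi\le C\varphi e^{-c\chi}.$$
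Integrating the first inequality of (25) for $j=1$ now proves (24) and $\varphi\asymp\|Z\|$. ∎

#### Proof for Theorems 2 and 3

**Step 1: entering the cones.** Let $\varepsilon\to0$ at fixed $T$ in Proposition 3. This shows that $\chi\to\infty$ and $F/\dot\chi\to F_*$ along the limiting solution of Proposition 2.

Condition on $(\bar V,\bar B,\bar a)$. This fixes that solution and the invertible matrices $\Phi(T)$, up to a time shift, while $\bar Z$ remains Gaussian. By Lemma 4(a), almost surely $\Phi(T)\bar Z\in\mathcal U$ for all large $T$.

Fix such a $T_0$, large enough that $\dot\chi>0$ and $\|F/\dot\chi-F_*\|\le\eta_0$ on $[t_\varepsilon+T_0,\tau']$ for small $\varepsilon$. By Proposition 2, $Z(t_\varepsilon+T_0)/\varepsilon$ lies in a fixed compact subset of $\mathcal U$. Lemma 4(b) therefore applies to $Z/\varepsilon$ with $\tilde F=F/\dot\chi$, after a bounded shift of the clock.

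**Step 2: singular values and times.** Proposition 3 gives $\int\eta=o(\chi)$ in the late limit. So (23) proves the growth estimates of Theorem 3(2) up to $\tau'$.

By Proposition 3(2), $\tau'$ is finite. At $\tau'$,
$$(\lambda_1+o(1))\chi=\log(\|Z\|_{\mathrm F}/\varepsilon)\le\Lambda-\log\Lambda .$$
This excludes $\chi=2\Lambda/\lambda_1$. Hence $\tau'=\tau_\varepsilon$ and $\chi(\tau_\varepsilon)\sim\Lambda/\lambda_1$, which completes Theorem 3(2).

Proposition 3(4) and $t_\varepsilon=O(1/\varepsilon)$ give Theorem 3(3). Proposition 3 and (12) give Theorem 2.

**Step 3: directions.** The error in (24) tends to zero in the late limit. At each fixed $T\ge T_0$, $\zeta(t_\varepsilon+T)$ converges as $\varepsilon\to0$, by Proposition 2(3). Its total variation after that time is at most $Ce^{-c\chi(t_\varepsilon+T)}$, uniformly in $\varepsilon$. Thus $\zeta$ has a nonzero late limit. Normalizing the two blocks of (24) proves Theorem 3(1).

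**Step 4: a fixed threshold in regime (N).** Estimate (14) holds as long as $\|Z\|_{\mathrm F}\le\delta$. For small $\delta$ and large $T_0$, it gives $\eta\le\eta_0$ for $T\ge T_0$. So Lemma 4(b) applies on this longer interval.

Since $\varphi\asymp\|Z\|$ grows at exponential rate at least $\lambda_1/2$, the threshold $\delta$ is reached, and $\int\|Z\|^2dt\le C\delta^2$ up to that time. Integrating (14) gives $\int\eta\le C$. By (23) and $m=d$,
$$\mathrm{sv}_j(Q)\asymp\mathrm{sv}_j(K)\asymp\varepsilon e^{\lambda_jT}\qquad(1\le j\le d).$$
The case $j=1$ shows that the threshold is reached at $T=\Lambda/\lambda_1+O(1)$. Substituting this time proves Theorem 3(4). ∎
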